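\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{remark}{Remark}
\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cX{\mathcal{X}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}

\title[Sparsity of the NPMLE for Binary Response]{Sparsity and exact computation of
nonparametric maximum likelihood for binary response with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The nonparametric maximum likelihood estimator (NPMLE) for binary response with $d$ random
coefficients distributes its mass over the cells of a hyperplane arrangement. There are of
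order $n^d$ cells, and the estimator is computed by enumerating them. We prove that at most
$n^{d/(2d+1)}$ cells, up to logarithmic factors, receive mass in any cube inside the convex
hull of the true support, and that this exponent is exact. If responses are misclassified
with a known positive probability, however small, the count holds on the whole parameter
cube, and $d$ is replaced by the dimension of the true coefficient distribution. In that
case, under smoothness and design conditions, a list of fewer than $\sqrt n$ cells
containing the support of every NPMLE can be found with high probability in $o(n^{5/2})$
operations, for every fixed $d$.
\end{abstract}
\maketitle

\section{Introduction}

Mixing distributions estimated by maximum likelihood have long been known to be discrete.
Lindsay (1983) showed that the NPMLE of Kiefer and Wolfowitz (1956) can be taken to have at
most $n$ atoms, and in practice it has far fewer. For Gaussian mixtures this
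``self-regularization'' was explained by Polyanskiy and Wu (2020) on the line and by Han,
Shen and Wu (2026) in higher dimensions; Jiang (2026) treats a randomly reweighted
likelihood. These results rely on the analyticity of the Gaussian kernel. Our subject is a
model in which the kernel is the indicator of a half-space.

We observe iid triples $(z_i,v_i,y_i)\in\RR^{d-1}\times\RR\times\{0,1\}$ with
\begin{equation}\label{eq:model}
y_i=1\{(1,z_i^\top)\eta_i\ge v_i\},
\end{equation}
where $\eta_i\in\RR^d$ is independent of the covariates and has unknown distribution $F_0$.
We also allow each response to be reversed, independently, with a known probability
$\alpha\in[0,1/2)$, a simple form of the misclassification studied by Hausman, Abrevaya and
Scott-Morton (1998). The standard model has $\alpha=0$. Its NPMLE was introduced by Cosslett
(1983) for $d=1$ and by Ichimura and Thompson (1998) in general. Gu and Koenker (2018) showed
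how to compute it exactly. They enumerate the $O(n^d)$ cells formed by the $n$ sample
hyperplanes, keep those whose counts are locally maximal, and solve a convex program over the
survivors.

Almost all of the enumerated cells end up empty. In one of Gu and Koenker's samples, 355
commuters generate 55,549 cells, of which 1,272 are locally maximal and 17 receive mass above
0.001. Yet for $d\ge2$ we know of no bound better than Lindsay's, and Gu and Koenker give an
example in which the solution is not even unique. We show that the number of cells used is of
order $n^{d/(2d+1)}$, up to logarithms, for every solution. For $\alpha=0$ this count is made
away from the boundary of the convex hull of the true support. For $\alpha>0$ it is global
and adapts to the dimension of $F_0$. The proof also leads, for $\alpha>0$, to a replacement
for enumeration whose cost has an exponent below $5/2$ in every dimension.

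Section 2 uses the univariate case to explain where the exponent comes from. Section 3 states
the sparsity theorems and the lemmas behind them, and Section 4 describes the algorithm.
Appendix A contains the proofs.

\section{Univariate Heuristics}

When $d=1$, \eqref{eq:model} is the current status model and the NPMLE is an isotonic
regression. Such estimators typically have of order $n^{1/3}$ jumps; see Meyer and Woodroofe
(2000) and Groeneboom (2011). An informal calculation, not used in the proofs, shows why. An
interval of length $r$ contains about $nr$ thresholds, so the gradient of the log likelihood
fluctuates across it like a random walk, by about $\sqrt{nr}$. Collecting the mass $m$ of the
interval at the best point gains $m\sqrt{nr}$ to first order and loses $m^2nr$ to second
order. These balance when $m\approx1/\sqrt{nr}$, and with $m\approx r$ we get
$r\approx n^{-1/3}$.

In $\RR^d$ a cube of side $r$ is still crossed by about $nr$ hyperplanes, but its mass is
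$r^d$. The same balance suggests $r^{-d}=n^{d/(2d+1)}$ atoms. The calculation says nothing
about cells with very small mass, or about ties, and these are the real difficulty. They have
almost no effect on the likelihood, so no rate of convergence excludes them by itself. With
Gaussian errors they can be counted by Stein's identity, as in Meyer and Woodroofe (2000).
For binary responses we shall use the geometry of the arrangement.

\section{Multivariate Sparsity}

Fix $d\ge2$. The parameter set $E$ is either $\RR^d$ or a closed cube, and it contains the
support of $F_0$. Let $R_i$ be the half-space $\{\eta:(1,z_i^\top)\eta\ge v_i\}$ if $y_i=1$,
and its complement otherwise. For a distribution $F$ on $E$ define
\[
g_F(R)=\alpha+(1-2\alpha)F(R),\qquad \ell(F)=\sum_{i=1}^n\log g_F(R_i),\qquad
D_F(\eta)=\sum_{i=1}^n\frac{1\{\eta\in R_i\}}{g_F(R_i)},
\]
and write $g_0=g_{F_0}$. The \emph{cells} are the sets of the partition of $E$ generated by
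the $R_i$. An NPMLE is any maximizer $\hat F$ of $\ell$. By strict concavity all NPMLEs have
the same values $g_{\hat F}(R_i)$, and hence the same gradient function $\hat D=D_{\hat F}$.
The derivative of $\ell$ at $F$ toward a point mass at $\eta$ is
$(1-2\alpha)\{D_F(\eta)-\int D_F\,dF\}$. Every NPMLE is therefore concentrated on the cells
where $\hat D$ attains its maximum. We call these cells \emph{active}.

Up to its boundary, a half-space is $\{\eta:\omega^\top\eta\ge t\}$ with
$(\omega,t)\in S^{d-1}\times\RR$. If $(z,v)$ has density $f$, put
\[
p(\omega,t)=(1+|z|^2)^{(d+1)/2}f(z,v)\quad\text{at}\quad
(\omega,t)=\pm\frac{(1,z,v)}{\sqrt{1+|z|^2}},\qquad d\mu=p\,d\omega\,dt .
\]
The measure $\mu$ has total mass 2 and is invariant under $R\mapsto R^c$. The $R_i$ have law
$dP=g_0\,d\mu$. We write $h^2(F)=\int(\sqrt{g_F}-\sqrt{g_0})^2d\mu$, and note that
$\int(g_F-g_0)^2d\mu\le4h^2(F)$.

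\begin{assumption}\label{A1}
The density $f$ is continuous, $0<f(z,v)\le C(1+|z|^2+v^2)^{-(d+1)/2}$, and $p$ is Lipschitz
in $t$ on bounded intervals, uniformly in $\omega$.
\end{assumption}

\begin{assumption}\label{A2}
The distribution $F_0$ has a density $f_0(\eta)\le C(1+|\eta|)^{-d}$.
\end{assumption}

\begin{assumption}\label{A3}
The set $E$ is a cube, and $p$ is bounded away from zero for $t$ in bounded intervals.
\end{assumption}

The first two assumptions hold for Gaussian covariates and Gaussian mixture coefficients, the
simulation design that Gu and Koenker (2018) take from Gautier and Kitamura (2013). The third
asks that hyperplanes of all directions be comparably frequent. It holds for multivariate
Cauchy covariates but not for Gaussian ones.

Throughout, $L=\log n$, inequalities are asserted for large $n$, and ``with high
probability'' means with probability tending to one. Positive constants $c,C$ do not depend
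on $n$ or on $F$. An exponent $C$ in $L^C$ depends only on $d$.

\subsection{The number of cells with positive mass}

A \emph{window} is a closed cube $\Omega\subset E$ which, if $\alpha=0$, lies in the interior
of the convex hull of the support of $F_0$.

\begin{theorem}\label{thm:main}
Let $\alpha\in[0,1/2)$ and let $\Omega$ be a window. Under Assumptions \ref{A1} and \ref{A2},
with high probability at most
\[
n^{d/(2d+1)}L^{C}
\]
active cells meet $\Omega$. If Assumption \ref{A3} also holds and $F_0(\Omega)>0$, then with
high probability every NPMLE gives positive mass to at least $n^{d/(2d+1)}L^{-C}$ of them.
\end{theorem}

\begin{remark}
When $\alpha>0$ and $E$ is a cube we may take $\Omega=E$. When $\alpha=0$, the interiors of
finitely many windows carry all but an arbitrarily small part of $F_0$, and the NPMLE is
weakly consistent. So for each $\epsilon>0$, with high probability all but $\epsilon$ of the
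mass of every NPMLE lies on a common set of $n^{d/(2d+1)}L^C$ cells.
\end{remark}

Say that $F_0$ is \emph{regular of dimension} $\sigma\in[0,d]$ if every ball of radius
$s\le1$ centered in its support has mass between $cs^\sigma$ and $Cs^\sigma$. A population of
finitely many types has $\sigma=0$. A single index model with a uniform random intercept has
$\sigma=1$.

\begin{theorem}\label{thm:adapt}
Suppose that $\alpha>0$, that Assumptions \ref{A1} and \ref{A3} hold, and that $F_0$ is
regular of dimension $\sigma$. With high probability there are at most
$n^{\sigma/(2\sigma+1)}L^C$ active cells, and every NPMLE gives positive mass to at least
$n^{\sigma/(2\sigma+1)}L^{-C}$ of them.
\end{theorem}

Thus the estimator, with no tuning parameter, uses polylogarithmically many cells for a finite
mixture and about $n^{1/3}$ for this single index model, whatever the value of $d$.

\subsection{A decomposition of the gradient function}

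Assumption \ref{A1} is in force from now on. Set $\sigma=d$ except in the setting of Theorem
\ref{thm:adapt}, and let
\[
r=n^{-1/(2\sigma+1)},\qquad k=r^{-\sigma}=\sqrt{nr}.
\]
We shall bound the number of active cells by $L^C\{1+nh^2(\hat F)\}$, so we first need a rate.

\begin{lemma}\label{lem:rate}
With high probability, $\ell(F)-\ell(F_0)\le CkL^2-cnh^2(F)$ for all $F$, where $\sigma=d$.
In the setting of Theorem \ref{thm:adapt} the same holds for its value of $\sigma$, with
$L^5$ in place of $L^2$.
\end{lemma}

The proof combines the stratified sampling used by Makovoz (1996) with a likelihood ratio
bound of the kind in Wong and Shen (1995). The lower bounds in both theorems follow from this
lemma and a discrepancy inequality like those of Beck (1984) and Alexander (1990).

Fix a window $\Omega$. Let $\cR$ be the set of half-spaces whose boundaries meet a small fixed
neighborhood of $\Omega$. By compactness $g_0\ge2c_0$ on $\cR$ for some $c_0>0$. Terms of
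$D_F$ with $R_i\notin\cR$ are constant on $\Omega$, and we omit them when working there. Then
$D_F=W+U_F+Z_F$, where
\[
W(\eta)=\sum_{R_i\in\cR}\frac{1\{\eta\in R_i\}}{g_0(R_i)},\qquad
U_F(\eta)=n\int_{\cR}1\{\eta\in R\}\,\frac{g_0-g_F}{g_F}\,d\mu,
\]
and $Z_F$ is a centered empirical process. Han, Shen and Wu (2026) start from the same
decomposition, and also control the error term through Hellinger distance and polynomial
approximation. Their $W$ is analytic, and they count critical points. Ours is a step
function, rough at every scale.

By a \emph{dyadic cube} we mean a closed cube obtained from $\Omega$ by repeated halving. For
such a cube $B$, let $|B|$ be its side, $c_B$ its center, and $3B$ the concentric cube of side
$3|B|$. Let $B^*=3B\cap\Omega$, and let $[B]$ be the set of half-spaces whose boundaries meet
$B^*$, so that $c|B|\le P[B]\le C|B|$. We write $\osc$ for supremum minus infimum. A constant
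$\nu=\nu(d)\ge30$ is chosen in the proof of Lemma \ref{lem:emp}, and $\rho_*$ is the dyadic
side in $[L^{3\nu}/n,2L^{3\nu}/n)$. Let $\cG$ be the class of $F$ for which
\begin{equation}\label{eq:G}
g_F\ge c_0\ \text{on }\cR,\qquad
\int_{[B]}(g_F-g_0)^2d\mu\le L^{-\nu}|B|\quad\text{whenever }|B|\ge\rho_*.
\end{equation}

\begin{lemma}\label{lem:G}
Under Assumption \ref{A2}, or in the setting of Theorem \ref{thm:adapt}, every $F$ with
$nh^2(F)\le kL^6$ belongs to $\cG$.
\end{lemma}

\begin{lemma}\label{lem:emp}
With high probability the following hold for all dyadic $B$. If $|B|\ge\rho_*$ and $F\in\cG$,
then $\osc_{B^*}Z_F\le L^{-6}\sqrt{n|B|}$. If $|B|\ge L^2/n$, then
$\osc_{B^*}W\le CL\sqrt{n|B|}$ and at most $Cn|B|$ of the $R_i$ lie in $[B]$.
\end{lemma}

The term $U_F$ need not be small, but on most cubes it is nearly a polynomial. Let $e_F(B)$ be
the distance in supremum norm on $3B$ from $U_F$ to the polynomials of degree at most $d$.

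\begin{lemma}\label{lem:bessel}
For $F\in\cG$ and each dyadic side $\rho$, \ $\sum_{|B|=\rho}e_F(B)^2\le C\,n\rho\cdot nh^2(F)$.
\end{lemma}

\subsection{Dimension reduction based on peaks}

A locally maximal cell need only beat its immediate neighbors. We ask for near maximality at
every scale. Given a function $V$ and dyadic cubes $A\subset B$, call $A$ a
\emph{$\theta$-peak of $V$ in $B$} if there is a point $a\in A$ with
\begin{equation}\label{eq:peak}
V(\eta)\le V(a)+\theta\sqrt{n(|\eta-a|+|A|)}\quad\text{for all }\eta\in B .
\end{equation}

\begin{lemma}\label{lem:peaks}
With high probability, for every dyadic $B$, every side $\rho\ge\rho_*$, and every polynomial
$\Pi$ of degree at most $d$ with $\sup_B|\Pi|\le n^2$, the function $W+\Pi$ has at most
$L^{5d+4}$ \ $L^{-4}$-peaks of side $\rho$ in $B$.
\end{lemma}

This is the central step. We surround a peak by a few extra half-spaces at each scale, all
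containing it. They turn it into the true maximizer in its neighborhood, yet they are too few
to change the law of the sample appreciably. A neighborhood has essentially one maximizer, so
it cannot have had many peaks. Local modifications of this sort are familiar in percolation,
for instance from Burton and Keane (1989). Here each added hyperplane crosses the whole
window, and it must be steered away from the other peaks.

To combine the lemmas, put $\tau(B)=L^{-5}\sqrt{n|B|}$. Given $F$ and any family $\cX$ of
dyadic cubes, grow a tree $\cT(F,\cX)$ from the root $\Omega$ down to side $\rho_*$. A child
$A$ of a cube $B$ in the tree is admitted if
\[
B\in\cX\qquad\text{or}\qquad \max_AD_F\ge\max_{B^*}D_F-\tau(B).
\]

\begin{theorem}\label{thm:tree}
With high probability, simultaneously for all $F\in\cG$ and all $\cX$,
\[
\#\cT(F,\cX)\le L^C\{1+\#\cX+nh^2(F)\}.
\]
\end{theorem}

\section{Cell Search without Enumeration}

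Theorem \ref{thm:tree} applies to every $F$ near the truth, including the iterates of an
algorithm. To grow the tree we must evaluate $\max_AD_F$ approximately without inspecting the
cells in $A$. Lemma \ref{lem:bessel} says that few cubes can conceal a spike of $U_F$, but it
does not say which. Under smoothness conditions they can be recognized from $F$.

\begin{assumption}\label{A4}
We have $\alpha>0$, the function $p$ extends to a $C^d$ function on $S^{d-1}\times\RR$, and
$f_0$ is $C^d$ on $\RR^d$.
\end{assumption}

In this section $\Omega=E$ and $k=n^{d/(2d+1)}$. Call $B$ \emph{heavy} for $F$ if
\[
|B|>rL^{-24}\qquad\text{or}\qquad
m_F(B):=\int\Big(1+\frac{|b-c_B|}{|B|}\Big)^{-d}dF(b)>\frac{L^{-6}}{\sqrt{n|B|}} .
\]

\begin{lemma}\label{lem:light}
Let Assumptions \ref{A1}--\ref{A4} hold and $nh^2(F)\le kL^4$. Among the dyadic cubes of side
at least $\rho_*$, at most $kL^C$ are heavy, and the others satisfy
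$e_F(B)\le CL^{-6}\sqrt{n|B|}$.
\end{lemma}

\begin{algorithm}[Cell search for a finitely supported $F$]\label{alg:search}
Retain $E$. Apply (a) or (b) to each retained cube $B$ with $|B|>\rho_*$.
\begin{enumerate}
\item[(a)] If $B$ is heavy, retain all its children.
\item[(b)] Otherwise divide $B^*$ into dyadic cubes with side in
$(|B|L^{-14}/2,\,|B|L^{-14}]$. On each, interpolate $D_F$ by a tensor product polynomial at
$(d+1)^d$ equally spaced points, and find the maximum of the interpolant to within 1. Retain a
child of $B$ if one of its small cubes has a maximum within $\tau(B)/2$ of the largest found
in $B^*$.
\item[(c)] Return one point from each cell that meets a retained cube of side $\rho_*$.
\end{enumerate}
\end{algorithm}

The search is called by the method of Frank and Wolfe (1956), with the step sizes analyzed by
Jaggi (2013).

\begin{algorithm}[A list containing the active cells]\label{alg:main}
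Draw $J=\lceil n/k\rceil$ independent uniform points in $E$, and let $G_0$ be any point mass
in $E$. For $0\le j<J'=\lceil nL^{12}\rceil$ set
\[
G_{j+1}=\frac{j}{j+2}\,G_j+\frac{2}{j+2}\,\delta_{\xi_j}.
\]
Here $\xi_j$ maximizes $D_{G_j}$ over the $J$ random points if $j<J$, and over the output of
Algorithm \ref{alg:search} for $G_j$ if $j\ge J$. Return the output of Algorithm
\ref{alg:search} for $G_{J'}$.
\end{algorithm}

Real arithmetic, comparisons, square roots and uniform draws count as single operations.

\begin{theorem}\label{thm:alg}
Under Assumptions \ref{A1}--\ref{A4}, with high probability Algorithm \ref{alg:main} uses at
most
\[
n^{2+d/(2d+1)}L^C=o(n^{5/2})
\]
operations and returns at most $n^{d/(2d+1)}L^C$ cells, among which are all the active cells.
\end{theorem}

\begin{remark}
What remains is the usual convex program for the cell probabilities, now with fewer than
$\sqrt n$ columns. No approximation has been made. Its solutions are exactly those of the
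program over all the cells.
\end{remark}

\section{Conclusion}

The size of the hyperplane arrangement greatly overstates the complexity of the NPMLE. The
number of cells in use is governed by the statistical error, and under the conditions of
Section 4 those cells can be found without visiting the rest. Two limitations remain. Our
powers of $\log n$ are large, so Theorem \ref{thm:alg} is a complexity bound and not a
recommendation for samples of a few hundred. And for $\alpha=0$ we have not counted cells near
the boundary of the convex hull of the support, or far out in the tails, where the weights
$1/g_0$ are unbounded. This is why Theorems \ref{thm:adapt} and \ref{thm:alg} assume
$\alpha>0$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Alexander, R. (1990): ``Geometric methods in the study of irregularities of
distribution,'' \emph{Combinatorica}, 10, 115--136.
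\item Beck, J. (1984): ``Sums of distances between points on a sphere,'' \emph{Mathematika},
31, 33--41.
\item Bousquet, O. (2002): ``A Bennett concentration inequality and its application to suprema
of empirical processes,'' \emph{C. R. Math. Acad. Sci. Paris}, 334, 495--500.
\item Burton, R. M., and M. Keane (1989): ``Density and uniqueness in percolation,''
\emph{Comm. Math. Phys.}, 121, 501--505.
\item Cosslett, S. R. (1983): ``Distribution-free maximum likelihood estimator of the binary
choice model,'' \emph{Econometrica}, 51, 765--782.
\item Feller, W. (1971): \emph{An Introduction to Probability Theory and Its Applications},
vol. II, 2nd ed. Wiley.
\item Frank, M., and P. Wolfe (1956): ``An algorithm for quadratic programming,'' \emph{Naval
Res. Logist. Quart.}, 3, 95--110.
\item Gautier, E., and Y. Kitamura (2013): ``Nonparametric estimation in random coefficients
binary choice models,'' \emph{Econometrica}, 81, 581--607.
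\item Groeneboom, P. (2011): ``Vertices of the least concave majorant of Brownian motion with
parabolic drift,'' \emph{Electron. J. Probab.}, 16, 2234--2258.
\item Gu, J., and R. Koenker (2018): ``Nonparametric maximum likelihood methods for binary
response models with random coefficients,'' arXiv:1811.03329.
\item Han, Y., Y. Shen, and Y. Wu (2026): ``Self-regularization and structural adaptation of
NPMLE for Gaussian mixture models in all dimensions,'' arXiv:2610.40566.
\item Hausman, J. A., J. Abrevaya, and F. M. Scott-Morton (1998): ``Misclassification of the
dependent variable in a discrete-response setting,'' \emph{J. Econometrics}, 87, 239--269.
\item Ichimura, H., and T. S. Thompson (1998): ``Maximum likelihood estimation of a binary
choice model with random coefficients of unknown distribution,'' \emph{J. Econometrics}, 86,
269--295.
\item Jaggi, M. (2013): ``Revisiting Frank--Wolfe: projection-free sparse convex
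optimization,'' \emph{Proc. 30th ICML}, 427--435.
\item Jiang, H. (2026): ``Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian
mixtures,'' arXiv:2610.01088.
\item Kiefer, J., and J. Wolfowitz (1956): ``Consistency of the maximum likelihood estimator
in the presence of infinitely many incidental parameters,'' \emph{Ann. Math. Statist.}, 27,
887--906.
\item Lindsay, B. G. (1983): ``The geometry of mixture likelihoods: a general theory,''
\emph{Ann. Statist.}, 11, 86--94.
\item Makovoz, Y. (1996): ``Random approximants and neural networks,'' \emph{J. Approx.
Theory}, 85, 98--109.
\item Meyer, M., and M. Woodroofe (2000): ``On the degrees of freedom in shape-restricted
regression,'' \emph{Ann. Statist.}, 28, 1083--1104.
\item Polyanskiy, Y., and Y. Wu (2020): ``Self-regularizing property of nonparametric maximum
likelihood estimator in mixture models,'' arXiv:2008.08244.
\item Ranga Rao, R. (1962): ``Relations between weak and uniform convergence of measures with
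applications,'' \emph{Ann. Math. Statist.}, 33, 659--680.
\item van der Vaart, A. W., and J. A. Wellner (1996): \emph{Weak Convergence and Empirical
Processes}. Springer.
\item van der Vaart, A. W., and J. A. Wellner (2011): ``A local maximal inequality under
uniform entropy,'' \emph{Electron. J. Stat.}, 5, 192--203.
\item Wong, W. H., and X. Shen (1995): ``Probability inequalities for likelihood ratios and
convergence rates of sieve MLEs,'' \emph{Ann. Statist.}, 23, 339--362.
\end{list}}

\appendix
\section{Proofs}

We first record two consequences of Assumption \ref{A3}. Let $\Delta(\omega,t)=F(R)-F_0(R)$,
and let $\varphi$ be the characteristic function of $F-F_0$. The Fourier transform of
$\Delta(\omega,\cdot)$ at $\lambda$ has modulus $|\varphi(\lambda\omega)/\lambda|$. By
Plancherel's theorem and polar coordinates,
\begin{equation}\label{eq:planch}
\int|\varphi(\xi)|^2|\xi|^{-d-1}d\xi=C\iint\Delta^2\,d\omega\,dt\le Ch^2(F).
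\end{equation}
Next let $S$ be a bounded Borel set and $S_s$ its closed $s$-neighborhood. Choose a smooth
$\chi$ with $1_S\le\chi\le1_{S_s}$ and with derivatives of order $d+1$ bounded by
$Cs^{-d-1}$. Then
$\int|\hat\chi|^2|\xi|^{d+1}d\xi\le C\|\chi\|_2\|\nabla^{d+1}\chi\|_2\le Cs^{-d-1}\vol(S_s)$.
Cauchy--Schwarz and \eqref{eq:planch}, applied to $\int\chi\,d(F_0-F)$, give
\begin{equation}\label{eq:test}
F_0(S)-F(S_s)\le Ch(F)\{s^{-d-1}\vol(S_s)\}^{1/2}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:rate}]
Let $\Lambda(F)=\sum_i\log\{(g_F+g_0)/(2g_0)\}(R_i)$. By concavity
$\ell(F)-\ell(F_0)\le2\Lambda(F)$, so it suffices to bound $\Lambda$.

Represent $\eta$ by the point where the ray through $(\eta,1)$ leaves $[-1,1]^{d+1}$. On each
of the $2d+2$ faces, which we make disjoint, $R$ is again a half-space, with coordinates
$(\omega',t')$. The upper bound on $f$ says that under $\mu$ the unit vector along
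$\pm(1,z,-v)$ has a bounded density on $S^d$. Hence $(\omega',t')$ has a bounded density on
every face.

\emph{Distributions with few atoms.} Given $1\le m\le n$, with high probability
\begin{equation}\label{eq:few}
\Lambda(G)\le CmL-nh^2(G)/16\quad\text{for all $G$ with at most $m$ atoms.}
\end{equation}
To see this, partition the faces into $O(n^{2d})$ sets of diameter at most $n^{-2}$. Count an
atom as belonging to $R$ whenever its set meets $R$, and round its mass up to a multiple of
$n^{-3}$. This replaces $g_G$ by one of $e^{CmL}$ functions $g^+\ge g_G$, with
$\int(g^+-g_G)d\mu\le Cn^{-2}$. Since $h^2((G+F_0)/2)\ge h^2(G)/16$,
\[
\int\sqrt{(g^++g_0)/(2g_0)}\,dP\le1-h^2(G)/32+C/n .
\]
Markov's inequality for the product over the sample, with a union bound, gives
\eqref{eq:few}.

\emph{Random rounding.} Suppose $F$ is written as a sum of at most $m$ positive measures,
which we call pieces. Replace each piece by an atom of the same mass, at a point drawn
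independently from that piece, and call the result $\tilde F$. Let $\tilde\EE$ denote
expectation over these draws. Since $\tilde\EE g_{\tilde F}=g_F$ and $h^2$ is convex,
\eqref{eq:few} gives
\begin{equation}\label{eq:round}
\Lambda(F)\le CmL-\frac{nh^2(F)}{16}-\sum_i\tilde\EE\log(1+x_i),\qquad
x_i=\frac{g_{\tilde F}-g_F}{g_F+g_0}(R_i),
\end{equation}
and $\tilde\EE x_i=0$.

\emph{First assertion.} Partition the faces into $O(k)$ patches of diameter at most $r$. Split
$F$ into $m=O(k)$ pieces, each within one patch and of mass at most $1/k$. Let $F_j$ be the
part of $F$ on face $j$. Let $F_j^-(R)$ and $F_j^+(R)$ be the masses of the patches of that
face which lie in $R$ and which meet $R$, respectively. Define
\[
\psi_F(R)=\sum_j\log\frac{F_j^+(R)+n^{-2}}{F_j^-(R)+n^{-2}} .
\]
For fixed $\omega'$, the $j$th term is at most $H(t'-2r)-H(t'+2r)$, where
$H(t')=\log\{F_j(R)+n^{-2}\}$ is monotone with range of length $O(L)$. Thus
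$\int\psi_F\,d\mu\le CrL$. This holds for subprobability measures too.

With probability at least $1-2/n$, all $g_0(R_i)\ge n^{-2}$. The variance of $\tilde F(R)$ is
at most $k^{-1}\sum_j\{F_j(R)-F_j^-(R)\}$. So, at $R=R_i$,
\[
\tilde\EE x_i^2\le\frac1{kg_0}\sum_j\frac{F_j-F_j^-}{F_j+n^{-2}}\le\frac{\psi_F}{kg_0}.
\]
Since $1+x_i\ge n^{-2}/2$, we have both $\log(1+x_i)\ge x_i-CLx_i^2$ and $\log(1+x_i)\ge-CL$.
Hence
\[
-\sum_i\tilde\EE\log(1+x_i)\le CL\sum_i\min\Big\{1,\frac{\psi_F}{kg_0}(R_i)\Big\}.
\]
For fixed $F$ the last sum has mean at most $CnrL/k=CkL$. It depends on $F$ only through the
patch masses. Rounding these down to multiples of $n^{-6}$ changes it by $o(1)$ and leaves
$e^{CkL}$ possibilities. By Chernoff's bound and a union bound, the sum is at most $CkL$ for
all $F$ with high probability. Now use \eqref{eq:round}.

\emph{Second assertion.} Let $S$ be the support of $F_0$. Divide $E$ into the $O(L)$ layers
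$E_r=E\cap S_r$ and $E_s=E\cap S_s\setminus S_{s/2}$ for $s=2r,4r,\dots$. By regularity,
$E_s$ can be partitioned into $O(s^{-\sigma})$ patches of diameter at most $s$, and
$\vol(S_s)\le Cs^{d-\sigma}$. By \eqref{eq:test}, $F(E_s)^2\le Ch^2(F)s^{-\sigma-1}$ for
$s>r$.

Split the part of $F$ on $E_s$ into $O(kL^3)$ pieces, each within one patch and of mass at
most $F(E_s)/(kL^3)$. Then $m=O(kL^4)$. By Chernoff's bound over dyadic cubes, with high
probability every subset of $E$ of diameter at most $s$, where $s\ge1/n$, is separated by at
most $CLns$ sample hyperplanes. Since $g_0\ge\alpha$,
\[
-\sum_i\tilde\EE\log(1+x_i)\le C\sum_i\tilde\EE x_i^2
\le C\sum_s\frac{F(E_s)^2}{kL^3}\,Lns\le Ck+\frac{Cnh^2(F)}{L},
\]
where we used $nr=k^2$ and $s^{-\sigma}\le k$. Again \eqref{eq:round} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:G}]
The hypothesis gives $h^2(F)\le n^{-1/2}$. Suppose first that Assumption \ref{A2} holds. Any
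sequence with $h(F)\to0$ has a subsequence along which $F(R)\to F_0(R)$ for almost every
$(\omega,t)$. Along it the characteristic functions converge almost everywhere, so $F\to F_0$
weakly. Weak convergence to an absolutely continuous law is uniform over half-spaces (Ranga
Rao, 1962). This proves the first condition in \eqref{eq:G}.

For the second, let $\kappa(\omega)$ be the supremum of $\min(p,|g_F-g_0|)$ over a bounded
interval of $t$ covering $\cR$. As functions of $t$, $g_F$ is monotone while $g_0$ and $p$ are
Lipschitz. So $p$ and $|g_F-g_0|$ are both at least $\kappa(\omega)/2$ on an interval of
length $c\kappa(\omega)$, and $\int\kappa^4d\omega\le Ch^2(F)$. Since
$p(g_F-g_0)^2\le C\kappa$ on $\cR$,
\[
\int_{[B]}(g_F-g_0)^2d\mu\le C|B|\int\kappa\,d\omega\le C|B|\,n^{-1/8}.
\]

In the setting of Theorem \ref{thm:adapt}, take $c_0=\alpha/2$, so that the first condition is
automatic. If $\sigma=0$, the second follows from $4h^2(F)\le4L^6/n\le L^{-\nu}\rho_*$. If
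$\sigma>0$, let $s=n^{-1/4}$, and let $q(\omega)$ be the largest $F_0$-mass of a closed slab
with normal $\omega$ and width $s$. Monotonicity gives
$\sup_t\Delta^2\le2q^2+2s^{-1}\int\Delta^2dt$. Also
\[
\int q^2d\omega\le C\iint\min\Big(1,\frac s{|a-b|}\Big)dF_0(a)\,dF_0(b)
\le C(s^{1/2}+s^{\sigma/2}).
\]
With \eqref{eq:planch} this gives $\int\sup_t\Delta^2d\omega\le n^{-c}$, which suffices.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:emp}]
The indicators $R\mapsto1\{\eta\in R\}$ form a VC class. So their mixtures $R\mapsto F(R)$
have uniform $L_2$ entropy at most $C\epsilon^{2\gamma-2}$ for some
$\gamma=\gamma(d)\in(0,1/2]$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). Set
$\nu=15/\gamma$.

Fix $B$ with side $\rho\ge\rho_*$, and consider the functions
\[
u(R)=(1/g_F-1/g_0)(R)\,(1\{a\in R\}-1\{b\in R\}),\qquad F\in\cG,\quad a,b\in B^*,
\]
taken to be zero off $[B]$. Then $\osc_{B^*}Z_F\le X:=\sup_u|\sum_i\{u(R_i)-Pu\}|$. The class
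has the bounded envelope $H=c_0^{-1}1_{[B]}$, with $PH^2$ of order $\rho$. On $[B]$, $1/g_F$
is a Lipschitz function of $F(R)$, so the uniform entropy integral of the class up to $\kappa$
is at most $C\kappa^\gamma$. For such a class, if all $Pu^2<\kappa^2PH^2$, Theorem 2.1 of van
der Vaart and Wellner (2011) and the inequality of Bousquet (2002) give
\[
\EE X\le C(\kappa^\gamma\sqrt{n\rho}+\kappa^{2\gamma-2}),\qquad
\PP\{X>2\EE X+C\kappa\sqrt{n\rho x}+Cx\}\le e^{-x}.
\]
By \eqref{eq:G} we may take $\kappa=L^{-7/\gamma}$. With $x=L^2$ we obtain
$X\le C(L^{-7}\sqrt{n\rho}+L^{\nu})\le L^{-6}\sqrt{n\rho}$. A union bound over the $O(n^d)$
cubes proves the first claim.

The mean of $W$ is constant, because $\mu$ is invariant under complements. The same two
inequalities, with $\kappa=1/2$ and a larger constant in the envelope, give the bound on
$\osc W$. The last claim is Chernoff's bound.
\end{proof}

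\begin{proof}[Proof of Lemma \ref{lem:bessel}]
We have $U_F(\eta)=\iint\phi(\omega,t)1\{t\le\omega^\top\eta\}\,dt\,d\omega$, where
$\phi=np\,1_{\cR}(g_0-g_F)/g_F$ has bounded support and $\|\phi\|_2^2\le Cn^2h^2(F)$. We show
that the sum is at most $C\rho\|\phi\|_2^2$. By approximation we may take $\phi$ smooth.
Fourier inversion in $t$, followed by the substitution $\xi=\lambda\omega$, gives
\[
U_F(\eta)-U_F(0)=\int(e^{i\xi^\top\eta}-1)\beta(\xi)\,d\xi,\qquad
|\beta(\lambda\omega)|\le C\lambda^{-d}\{|\hat\phi(\omega,\lambda)|+|\hat\phi(-\omega,-\lambda)|\}
\]
for $\lambda>0$. Hence $\int|\beta|^2|\xi|^{d+1}d\xi\le C\|\phi\|_2^2$.

If $u\in L_2$ has spectrum in $\{|\xi|\le1/s\}$, with $s=2^{-j}\rho$, then Sobolev's
inequality on cubes of side $s$ gives
\[
\sum_{|B|=\rho}\sup_{3B}|u|^2\le Cs^{-d}\sum_{l\le d}s^{2l}\|\nabla^lu\|_2^2\le Cs^{-d}\|u\|_2^2 .
\]
Up to a constant, write $U_F=u_0+\sum_{j\ge1}u_j$, where $u_0$ collects the frequencies
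$\rho|\xi|\le1$ and $u_j$ those with $2^{j-1}<\rho|\xi|\le2^j$. For $j\ge1$ the display yields
$\sum_B\sup_{3B}|u_j|^2\le C2^{-j}\rho\|\phi\|_2^2$. Applied to the derivatives of $u_0$, it
yields $\sum_B\sup_{3B}|\nabla^{d+1}u_0|^2\le C\rho^{-2d-1}\|\phi\|_2^2$. So the squared
errors of the degree $d$ Taylor polynomials of $u_0$ sum to at most $C\rho\|\phi\|_2^2$. Now
sum over $j$ by Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:peaks}]
Put $\theta=L^{-4}$ and $M=\lceil L\rceil$. Replacing $\Pi$ by a member of a 1-net in supremum
norm on $B$ turns $\theta$-peaks into $2\theta$-peaks, and leaves $n^{O(1)}$ triples
$(B,\rho,\Pi)$. We may also take the sample to be a Poisson process with intensity $nP$, since
conditioning it to have $n$ points multiplies probabilities by $O(\sqrt n)$. Fix a triple, let
$V=W+\Pi$, and let $N$ be the number of $2\theta$-peaks of side $\rho$ in $B$. It suffices to
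show that
\begin{equation}\label{eq:moment}
\EE N^M\le L^{(5d+3)M},
\end{equation}
because then $\PP(N>L^{5d+4})\le L^{-M}$, which is smaller than any power of $1/n$.

For $0\le m\le M$ let $\theta_m=2\theta(1+1/M)^{M-m}\in[2\theta,6\theta]$, and
\[
\Sigma_m=\sum_{A_1,\dots,A_m}\PP(A_1,\dots,A_m\text{ are $\theta_m$-peaks}),
\]
where the sum is over all $m$-tuples of dyadic cubes of side $\rho$ in $B$. Then $\Sigma_0=1$
and $\Sigma_M=\EE N^M$, so \eqref{eq:moment} follows from
\begin{equation}\label{eq:rec}
\Sigma_m\le CL^{5d+2}\,\Sigma_{m-1}+1 .
\end{equation}

\emph{Localizing the last peak.} Fix $A_1,\dots,A_{m-1}$, and let $\cE$ be the event that they
are $\theta_{m-1}$-peaks. Call a dyadic cube $T\subset B$ with $|T|\ge\rho$ \emph{remote} if
$|T|\le1/L$ and its distance from each $A_j$, $j<m$, is at least $L^5|T|$. At each of the
$O(L)$ levels there are at most $CML^{5d}$ cubes that are not remote. A maximal remote cube is
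either $B$ or a child of such a cube, so there are at most $CL^{5d+2}$ of them. The choices of
$A_m$ that are not remote contribute at most $CL^{5d+2}\PP(\cE)$ to $\Sigma_m$. Every other
choice $A=A_m$ lies in a maximal remote cube $T$. Fix such $A$ and $T$.

\emph{Adding half-spaces.} Choose disjoint closed caps $\Gamma_1,\dots,\Gamma_{2d}$ in
$S^{d-1}\setminus\{\omega_1=0\}$, and $c_1\in(0,1)$, so that each unit vector $e$ satisfies
$\omega^\top e\le-c_1$ throughout one of the caps. Small caps about plus and minus the vectors
of a suitable basis will do. From each cap delete the $\omega$ for which
$|\omega^\top(c_{A_j}-c_A)|<L^3|T|$ for some $j<m$. This removes measure $O(M/L^2)=o(1)$; call
what is left $\Gamma_l'$. For $s=d\rho,2d\rho,4d\rho,\dots,d|T|$ define
\[
\cS_{l,s}=\{(\omega,t):\ \omega\in\Gamma_l',\ s\le\omega^\top c_A-t<2s\}.
\]
These sets are disjoint. They lie in $\cR$, because $|T|\le1/L$, and they have Poisson means
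$\lambda_{l,s}=nP(\cS_{l,s})\ge cns$. Every half-space in them contains $A$, and its boundary
is at distance at least $L^3|T|/2$ from each $A_j$, $j<m$.

For each $l$ and $s$, add to the sample $n_s=\lceil6\theta\sqrt{6ns/c_1}\,\rceil+1$
independent draws from $P$ conditioned on $\cS_{l,s}$. Let $V'$ be the new value of $V$. Each
added half-space has weight $1/g_0\in[1,1/c_0]$, and their total weight is at most
$C\theta\sqrt{n|T|}$.

\emph{The effect on the peaks.} Suppose that $A_1,\dots,A_{m-1},A$ were $\theta_m$-peaks of
$V$, with points $a_1,\dots,a_{m-1},a$ in \eqref{eq:peak}. If $|\eta-a_j|<L^3|T|/2$, the
difference $V(\eta)-V(a_j)$ is unchanged. Otherwise it changes by at most
\[
C\theta\sqrt{n|T|}\le C\theta L^{-3/2}\sqrt{n|\eta-a_j|}\le(\theta_m/M)\sqrt{n|\eta-a_j|}.
\]
So $\cE$ holds for the enlarged sample.

Now let $\eta\in T$ with $|\eta-c_A|\ge2d\rho/c_1$. One of our scales satisfies
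$2s\le c_1|\eta-c_A|<4s$, and then $|\eta-a|+\rho\le6s/c_1$. For the cap $l$ associated with
the direction of $\eta-c_A$, every half-space in $\cS_{l,s}$ excludes $\eta$, since
$\omega^\top\eta-t<2s-c_1|\eta-c_A|\le0$. All the added half-spaces contain $a$. Therefore
\[
V'(\eta)-V'(a)\le6\theta\sqrt{6ns/c_1}-n_s\le-1 .
\]
Thus the enlarged sample also belongs to the event
\[
\cE_A=\{\text{every $\eta\in T$ with $V(\eta)>\textstyle\sup_TV-1$ has }|\eta-c_A|<2d\rho/c_1\}.
\]
For any given sample, at most $C$ of the events $\cE_A$, $A\subset T$, can hold.

\emph{The effect on the law.} Let $N_{l,s}$ be the number of sample points in $\cS_{l,s}$. The
law of the enlarged sample has density
\[
Y=\prod_{l,s}\frac{N_{l,s}(N_{l,s}-1)\cdots(N_{l,s}-n_s+1)}{\lambda_{l,s}^{n_s}}
\le\exp\sum_{l,s}n_s\Big(\frac{N_{l,s}}{\lambda_{l,s}}-1\Big)
\]
with respect to the original law. With $q=\lceil L^3\rceil$ we have
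$q^2\sum_{l,s}n_s^2/\lambda_{l,s}\le Cq^2\theta^2L\le1$. The Poisson moment generating
function and the inequality $e^x-1-x\le x^2$ on $[0,1]$ then give $\EE Y^q\le e$. Splitting at
$Y=2$,
\[
\PP(A_1,\dots,A_{m-1},A\text{ are $\theta_m$-peaks})\le\EE\,Y1_{\cE\cap\cE_A}
\le2\,\PP(\cE\cap\cE_A)+2^{1-q}e .
\]
Summed over $A\subset T$, the first term on the right gives at most $C\PP(\cE)$. Sum next over
$T$, and then over $A_1,\dots,A_{m-1}$. The second terms total at most
$n^{dM}2^{1-q}e\le1$. This proves \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
We work on the events of Lemmas \ref{lem:emp} and \ref{lem:peaks}. Call a cube $B$ of side at
least $\rho_*$ \emph{exceptional} if $B\in\cX$ or $e_F(B)>\tau(B)$. By Lemma
\ref{lem:bessel} there are at most $\#\cX+CL^{11}nh^2(F)$ exceptional cubes.

Given $A\in\cT(F,\cX)$, list its ancestors $A=A_0\subset A_1\subset\dots\subset A_m=B$,
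stopping at the first $B$ that is the root or has an exceptional parent. The number of
possible $B$ is at most one plus $2^d$ times the number of exceptional cubes. It remains to
show that each $B$ arises from at most $L^C$ cubes $A$. We may suppose $m\ge1$. None of
$A_1,\dots,A_m$ is exceptional.

Write $\tau_j=\tau(A_j)$, and let $a$ maximize $D_F$ on $A$. The admission rule gives
$\max_{A_j^*}D_F\le\max_{A_{j-1}}D_F+\tau_j$ for $1\le j\le m$. Iterating,
\[
\max_{A_j^*}D_F\le D_F(a)+\tau_1+\dots+\tau_j\le D_F(a)+4\tau_j .
\]
For each cube fix a best polynomial in the definition of $e_F$, and let $\Pi_j$ be the one for
$A_j$. On $3A_i$ we have $|\Pi_{i+1}-\Pi_i|\le\tau_i+\tau_{i+1}$. By equivalence of norms on
polynomials, the gradient of this difference is at most $C\tau_i/|A_i|$ there. Hence
\[
\osc_{A_j^*}(U_F-\Pi_m)\le2\tau_j+C\sum_{j\le i<m}2^{j-i}\tau_i\le C\tau_j .
\]
Also $\osc_{A_j^*}Z_F\le\tau_j$. So $V=W+\Pi_m$ satisfies $V\le V(a)+C\tau_j$ on $A_j^*$.

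For $\eta\in B$, the least $j\ge1$ with $\eta\in A_j^*$ has $|A_j|\le2(|\eta-a|+|A|)$. Thus
$A$ is a $CL^{-5}$-peak of $V$ in $B$, and so an $L^{-4}$-peak. The polynomial $\Pi_m$ depends
on $B$ but not on $A$, and it is $O(n)$ on $B$ because $U_F$ is. Lemma \ref{lem:peaks} leaves
at most $L^{5d+4}$ choices of $A$ at each of $O(L)$ levels.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:adapt}]
For Theorem \ref{thm:adapt} take $\Omega=E$. Since $\ell(\hat F)\ge\ell(F_0)$, Lemmas
\ref{lem:rate} and \ref{lem:G} show that with high probability every NPMLE has
$nh^2(\hat F)\le CkL^5$ and lies in $\cG$. A cube of side $\rho_*$ that meets an active cell
belongs to $\cT(\hat F,\emptyset)$, because it and all its ancestors contain a global
maximizer of $\hat D$. By Theorem \ref{thm:tree} there are at most $kL^C$ such cubes. Each is
met by $O(n\rho_*)$ hyperplanes, and so by $O((n\rho_*)^d)\le L^C$ cells. This proves the
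upper bounds.

For the lower bounds we may assume $\sigma>0$. Suppose an NPMLE gives positive mass to $N$
cells that meet $\Omega$. Moving the mass of every cell to one of its points gives a discrete
NPMLE $\hat F$ with at most $N$ atoms in $\Omega$. Put $s=c(N+1)^{-1/\sigma}$ with $c$ small.
Let $S$ consist of the points of the support of $F_0$ at distance more than $2s$ from these
atoms and, for Theorem \ref{thm:main}, also from $\Omega^c$. Then $\hat F(S_s)=0$,
$\vol(S_s)\le Cs^{d-\sigma}$, and
\[
F_0(S)\ge F_0(\Omega)-CNs^\sigma-Cs\ge F_0(\Omega)/2 .
\]
By \eqref{eq:test}, $s^{\sigma+1}\le Ch^2(\hat F)\le CkL^5/n=Cr^{\sigma+1}L^5$. Hence
$N+1\ge ckL^{-5}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:light}]
There are $O(kL^{24d})$ cubes with side above $rL^{-24}$. At each smaller side $\rho\ge\rho_*$
we have $\sum_{|B|=\rho}m_F(B)\le CL$, so at most $CL^7\sqrt{n\rho}\le CkL^7$ cubes of that
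side are heavy. This proves the first claim.

Let $B$ have side $\rho$ and not be heavy. Since $g_F=g_0$ off $\cR$,
\begin{equation}\label{eq:split}
U_F(\eta)=n(1-2\alpha)\int\cK(\eta,b)\,d(F_0-F)(b)
+n\int1\{\eta\in R\}\frac{(g_0-g_F)^2}{g_0g_F}\,d\mu,
\end{equation}
where $\cK(\eta,b)=\int1\{\eta\in R,\,b\in R\}\,g_0^{-1}d\mu$.

\emph{The linear term.} By Assumption \ref{A4}, $w=p/g_0$ is $C^d$. For $\eta\ne b$, with
$e=(b-\eta)/|b-\eta|$,
\[
\nabla_\eta\cK(\eta,b)=\int_{\omega^\top e\ge0}\omega\,w(\omega,\omega^\top\eta)\,d\omega .
\]
Rotating the hemisphere to a fixed position shows that this is a $C^d$ function of $(\eta,e)$.
So on bounded sets $\cK(\cdot,b)$ is Lipschitz, and its derivatives of order $d+1$ are
$O(|b-\eta|^{-d})$. On $3B$, approximate it by a constant if $|b-c_B|\le3d\rho$, and by its
Taylor polynomial otherwise. The error is at most $C\rho(1+|b-c_B|/\rho)^{-d}$. Thus the first
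term of \eqref{eq:split} is within $Cn\rho\{m_F(B)+m_{F_0}(B)\}$ of a polynomial of degree
$d$. This is at most $CL^{-6}\sqrt{n\rho}$, because $B$ is not heavy and
$\sqrt{n\rho}\,m_{F_0}(B)\le CL\rho^d\sqrt{n\rho}=CL(\rho/r)^{d+1/2}$.

\emph{The quadratic term.} We claim that
\begin{equation}\label{eq:trace}
\int\sup_t\Delta(\omega,t)^2\,d\omega\le CL^6/k .
\end{equation}
Granting this, the second term of \eqref{eq:split} has oscillation on $3B$ at most
$Cn\rho L^6/k=CL^6\sqrt{\rho/r}\sqrt{n\rho}\le CL^{-6}\sqrt{n\rho}$, as required.

Let $\zeta$ be standard normal in $\RR^d$, and let
$\Psi(\lambda)=\EE|\varphi(\lambda\zeta)|^2$. By \eqref{eq:planch},
$\Psi(\lambda)\le C\lambda h^2(F)$, which is at most $CL^4/k$ for $\lambda\le1/r$. For a
probability measure $G$ with characteristic function $\varphi_G$,
\[
\EE|\varphi_G(\lambda\zeta)|^2=\iint e^{-\lambda^2|a-b|^2/2}\,dG(a)\,dG(b).
\]
This decreases in $\lambda$, and it is $O(\lambda^{-d})$ for $G=F_0$. So for $\lambda\ge1/r$,
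\[
\Psi(\lambda)\le2\EE|\varphi_F(\zeta/r)|^2+Cr^d\le4\Psi(1/r)+Cr^d\le CL^4/k
\]
as well. The projections of $F_0$ have uniformly bounded densities, and
$|\varphi(\xi)|\le C|\xi|$. Esseen's smoothing inequality (Feller, 1971, Section XVI.3)
therefore gives
\[
\sup_t|\Delta(\omega,t)|\le C\int_{1/n}^n|\varphi(\lambda\omega)|\frac{d\lambda}\lambda+\frac Cn .
\]
Square this, apply Cauchy--Schwarz at the cost of a factor $O(L)$, and integrate over
$\omega$. Each of the $O(L)$ ranges $2^j\le\lambda\le2^{j+1}$ contributes at most
$C\Psi(2^j)$, which proves \eqref{eq:trace}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
We work on the events of Lemmas \ref{lem:rate} and \ref{lem:emp} and Theorem \ref{thm:tree}.

\emph{One search.} Let $F$ have at most $J'$ atoms and satisfy $nh^2(F)\le kL^4$, so that
$F\in\cG$. In step (b), Lemmas \ref{lem:emp} and \ref{lem:light} show that on each small cube
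$D_F$ is within $CL^{-6}\sqrt{n|B|}$ of a polynomial of degree $d$. Interpolation reproduces
such polynomials and has bounded norm. So all the maxima in (b) are those of $D_F$, up to
$o(\tau(B))$. This has two consequences.

First, the retained cubes lie in $\cT(F,\cX)$, where $\cX$ is the family of heavy cubes. There
are thus at most $kL^C$ of them, and at most $kL^C$ cells are returned. Second, suppose that a
function $V$ satisfies
\begin{equation}\label{eq:robust}
\osc_{B^*}(V-D_F)\le\tau(B)/4\quad\text{whenever }|B|\ge\rho_* .
\end{equation}
Then every cube containing a maximizer of $V$ is retained, and the cell of that maximizer is
returned. In particular the search finds an exact maximizer of $D_F$.

Given the values $g_F(R_i)$, an evaluation of $D_F$ or of $m_F(B)$ costs at most $nL^C$.
Whether a polynomial of fixed degree in $d$ variables exceeds a given level on a cube can be
decided in $O(1)$ operations, by Tarski's quantifier elimination. So each maximum is found by
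$O(L)$ bisections. In step (c) we list the $L^C$ hyperplanes that meet a cube and enumerate
their arrangement. One search therefore costs at most $nkL^C$.

\emph{The iteration.} For a distribution $G$ let $\epsilon_j=\ell(G)-\ell(G_j)$. If
$D_{G_j}(\xi_j)\ge\int D_{G_j}dG$, then concavity and Taylor's formula, with $g_F\ge\alpha$,
give $\epsilon_{j+1}\le\frac j{j+2}\epsilon_j+2n/\{\alpha(j+2)\}^2$. Consequently
\begin{equation}\label{eq:fw}
(j+1)(j+2)\epsilon_{j+1}\le j(j+1)\epsilon_j+2n/\alpha^2 .
\end{equation}
For the analysis only, keep each of the $J$ random points with probability $f_0/\sup f_0$.
With high probability this leaves an iid sample from $F_0$ of size at least $cJ$. Let $G$ be
its empirical distribution. Conditionally on the data and on that size,
$\EE\,\ell(G)\ge\ell(F_0)-Cn/J$. So the nonnegative variable $\ell(\hat F)-\ell(G)$ has
conditional mean at most $CkL^2$, by Lemma \ref{lem:rate}, and with high probability it is at
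most $kL^3$. Inequality \eqref{eq:fw} applies to this $G$ for $j<J$ and gives
$\ell(G)-\ell(G_J)\le Cn/J$. Hence $\ell(\hat F)-\ell(G_J)\le CkL^3$.

Now take $G=\hat F$. As long as the searches have found exact maximizers, \eqref{eq:fw} gives,
for $j\ge J$,
\begin{equation}\label{eq:gap}
\ell(\hat F)-\ell(G_j)\le C(J/j)^2kL^3+Cn/j\le CkL^3 .
\end{equation}
Lemma \ref{lem:rate} then gives $nh^2(G_j)\le kL^4$, so the next search is also exact. By
induction \eqref{eq:gap} holds up to $j=J'$, where its middle expression is $O(L^{-12})$.

\emph{The final search.} Let $F=G_{J'}$. The logarithm has second derivative at most $-1$ on
$(0,1]$, so the optimality of $\hat F$ implies
\[
\sum_i\{g_F(R_i)-g_{\hat F}(R_i)\}^2\le2\{\ell(\hat F)-\ell(F)\}\le CL^{-12}.
\]
Only the $O(n|B|)$ observations in $[B]$ contribute to $\osc_{B^*}(\hat D-D_F)$. By
Cauchy--Schwarz this oscillation is at most $CL^{-6}\sqrt{n|B|}$. So \eqref{eq:robust} holds
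for $V=\hat D$, and every active cell is returned.

The values $g_{G_j}(R_i)$ are updated in $O(n)$ operations per step. The first $J$ steps cost
$O(nJ^2)=O(n^3/k^2)$, which is $O(n^2k)$ because $k^3\ge n$. The remaining steps cost at most
$J'\cdot nkL^C$. The total is at most $n^2kL^C$.
\end{proof}

\end{document}
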